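\documentclass[11pt,a4paper]{article}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{ozn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathsf E}
\newcommand{\Y}{\mathbf Y}

\begin{document}

\title{\textbf{Minimax Estimation Problem for Periodically Correlated Processes under Pointwise and $L^r$ Variance Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
The functional $A\zeta=\int a(t)\zeta(t)\,dt$ of a periodically correlated process is estimated from noise-free observations. The standard deviation of the process is bounded in $L^r$ over a period, $2\le r\le\infty$. The function $a$ obeys a summability condition, which for $r=\infty$ is just integrability. We find the minimax mean square error for every observation set that differs from its closure by a null set, and show that nonlinear estimates cannot reduce it. For extrapolation the error is the squared norm of a Hankel operator with values in $L^s(\ell^2)$, $1/r+1/s=1$. We describe the least favorable measurable processes at the phases on which the functional depends. For pointwise bounded variance this gives the exact error where the known eigenvalue formula is only an upper bound. A minimax extrapolator with an integrable kernel exists if $|a(t)|\le Ce^{-\delta\sqrt t}$ with $\delta>0$, and the exponent $1/2$ is sharp for every $r>2$.

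\medskip
\noindent\textbf{Keywords.} Periodically correlated process, variance constraint, minimax estimate, least favorable process, Hankel operator, quasianalyticity.

\section{Introduction}

The prediction theory of Kolmogorov [1] and Wiener [2] requires a known spectrum. Grenander [3] assumed only that the variance of a stationary process is given, and treated prediction as a game. Convex methods for other classes of spectra are found in Kassam and Poor [4], Franke [5], and Moklyachuk and Masyutka [6]. Periodically correlated processes in continuous time go back to Gladyshev [7]. Dubovets'ka and Moklyachuk [8] posed Grenander's problem for the class $\Y$ of mean square continuous periodically correlated processes with period $T$ and $\E|\zeta(t)|^2\le P/T$. They assume
\begin{equation}\label{old}
\sum_{j\ge0}\|a(\cdot+jT)\|_{L^2(0,T)}<\infty,\qquad
\sum_{j\ge0}(j+1)\|a(\cdot+jT)\|_{L^2(0,T)}^2<\infty .
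\end{equation}
Their main result, [8, Theorem 2], asserts that the game has a saddle point and the value $P\nu^2$, where $\nu$ is the norm of a block Hankel matrix. The result is restated in [9, Theorem 3.6], and Luz and Moklyachuk [10, Theorem 2.2] give an analogue for periodically correlated increments. Noisy and missing observations are studied in [11, 12].

The lower bound in [8] uses moving averages that are only required to satisfy $\int_0^T\E|\zeta(t)|^2dt\le P$. They need not obey the pointwise constraint, and they need not be mean square continuous. In fact, for $a(t)=e^{-t}$ the value on $\Y$ is $P\nu^2\tanh(T/2)/(T/2)$, and there is no saddle point (Corollary~\ref{cor}).

We solve the problem for a scale of classes whose two ends are the averaged constraint and the pointwise constraint. For the latter, conditions \eqref{old} are replaced by $a\in L^1$. Theorem~\ref{t1} reduces the game, for a general observation set, to the choice of one scalar spectral measure. For extrapolation, Theorem~\ref{t2} gives the value and the least favorable processes, Theorem~\ref{t3} gives the minimax estimate, and Theorem~\ref{t4} shows that the decay exponent in our existence condition cannot be lowered.

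Several ideas are borrowed. For the averaged constraint, extrapolation is a vector form of the problem of Nehari [13]. Its solution as a quotient of Schmidt vectors, and the preservation of absolute convergence, go back to Adamyan, Arov and Krein [14]; see Peller [15] for matrix functions. We claim no novelty for that case and include it for comparison. Inequality \eqref{holder} is a change of density as in Maurey [16]. Analytic quasianalyticity at the rate $e^{-\delta\sqrt n}$ goes back to Carleson [17]. Pavlov used it to prove finiteness of non-selfadjoint discrete spectra, where the exponent $1/2$ is also sharp; see [18, 19].

\section{Periodically correlated processes and generated scalar problems}

Fix $T>0$ and $2\le r\le\infty$, and let $1/r+1/s=1$. The symbols $\|\cdot\|_r$, $\|\cdot\|_s$ denote Lebesgue norms in the \emph{phase} $u\in[0,T)$. We write $\|\cdot\|$ for Hilbert space norms, $m$ for normalized Lebesgue measure on the unit circle $\T$, and $\|\cdot\|_\mu$ for the norm of $L^2(\T,\mu)$.

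\begin{ozn}
A strongly measurable map $\zeta$ from $\R$ to a complex space $L^2(\Omega,\mathcal F,\mathbb P)$, with $\E\zeta(t)=0$, is a periodically correlated (PC) process if $\E\zeta(t+T)\overline{\zeta(t'+T)}=\E\zeta(t)\overline{\zeta(t')}$ for all $t,t'$. Put $\sigma(u)=\|\zeta(u)\|$. The class $\Y_r^*$ consists of the PC processes, on arbitrary probability spaces, with $\|\sigma\|_r\le1$. Its mean square continuous members form the class $\Y_r$.
\end{ozn}

The class of [8] is $\Y=\sqrt{P/T}\,\Y_\infty$. The averaged constraint defines $\sqrt P\,\Y_2^*$.

Let $W_s$ be the space of measurable functions $b:\R\to\mathbb C$ with
\[
\|b\|_W=\sum_{j\in\Z}\|b(\cdot+jT)\|_s<\infty .
\]
Thus $W_1=L^1(\R)$, and $a\in W_2$ is the first condition in \eqref{old}. Put
\[
b_u(z)=\sum_jb(u+jT)z^j,\qquad b^{[N]}(u+jT)=(1-|j|/N)_+\,b(u+jT).
\]
For $b\in W_s$ and almost every $u$, the function $b_u$ is continuous on $\T$. Moreover $\|\max_\T|b_u|\,\|_s\le\|b\|_W$, and $b^{[N]}\to b$ in $W_s$.

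Let $\zeta\in\Y_r^*$. The rule $U\zeta(t)=\zeta(t+T)$ defines a unitary operator on the closed span $H_\zeta$ of the process. By H\"older's inequality the Bochner integral $\int b\zeta\,dt$ exists, has norm at most $\|b\|_W$, and equals $\int_0^Tb_u(U)\zeta(u)\,du$. A unit vector $\xi\in H_\zeta$ has a spectral measure $\mu$ with respect to $U$. This is a probability measure, and $f\mapsto f(U)\xi$ is an isometry on $L^2(\mu)$. Hence
\begin{equation}\label{basic}
\Big\langle\int b\zeta\,dt,\xi\Big\rangle=\int_0^T\langle\zeta(u),\overline{b_u}(U)\xi\rangle\,du,
\qquad
|\langle\zeta(u),\overline{b_u}(U)\xi\rangle|\le\sigma(u)\|b_u\|_\mu .
\end{equation}

Let $a\in W_s$ and $A\zeta=\int a\zeta\,dt$, and let the process be observed on a Borel set $S\subset\R$. The linear estimates $\int c\zeta\,dt$ and their errors are described by
\[
\Lambda=\{c\in W_s:\ c=0\text{ outside }S\},\qquad
\Delta(\zeta,c)=\E\Big|A\zeta-\int c\zeta\,dt\Big|^2 .
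\]

Each phase generates a scalar estimation problem. For a probability measure $\mu$ on $\T$, let $\rho_u=\rho_u^\mu$ be the component of $a_u$ that is orthogonal in $L^2(\mu)$ to all $z^j$ with $u+jT\in S$. Put
\[
F(c,\mu)=\int_0^T\|a_u-c_u\|_\mu^s\,du .
\]

\begin{lem}\label{l1}
For every $\mu$ there are $c^n\in\Lambda$ such that, for almost every $u$, we have $\|a_u-c_u^n\|_\mu\le\|a_u\|_\mu$ and $a_u-c_u^n\to\rho_u$ in $L^2(\mu)$. In particular $u\mapsto\rho_u$ is measurable, and
$\inf_{c\in\Lambda}F(c,\mu)=\int_0^T\|\rho_u\|_\mu^s\,du$.
\end{lem}

\begin{proof}
Enumerate the trigonometric polynomials with complex rational coefficients, starting with $0$. For a given $u$, delete from each of them the terms $z^j$ with $u+jT\notin S$. Among the first $n$ resulting polynomials, let $c_u^n$ be the first one closest to $a_u$. This defines a bounded measurable function $c^n$ with bounded support, and $c^n\in\Lambda$. A minimizing sequence in a subspace of a Hilbert space converges to the projection, so $a_u-c^n_u\to\rho_u$. The last claim follows from dominated convergence and from $\|a_u-c_u\|_\mu\ge\|\rho_u\|_\mu$ for $c\in\Lambda$.
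\end{proof}

\section{Minimax estimation for a general set of observations}

\begin{thm}\label{t1}
Let $2\le r\le\infty$ and $a\in W_s$, and let $\overline S\setminus S$ have Lebesgue measure zero. Then the maximum
\begin{equation}\label{kappa}
\kappa=\max_\mu\Big(\int_0^T\|\rho_u^\mu\|_\mu^s\,du\Big)^{1/s}
\end{equation}
over probability measures on $\T$ is attained, and
\[
\inf_{c\in\Lambda}\sup_{\zeta\in\Y_r}\Delta(\zeta,c)
=\sup_{\zeta\in\Y_r}\inf_{c\in\Lambda}\Delta(\zeta,c)=\kappa^2 .
\]
The same holds for $\Y_r^*$. For each $\epsilon>0$ there is a Gaussian process $\zeta\in\Y_r$ such that $\|A\zeta-\eta\|\ge\kappa-\epsilon$ for every square integrable $\eta$ measurable with respect to $\{\zeta(t),t\in S\}$.
\end{thm}

\begin{proof}
\emph{Upper bound.} Apply \eqref{basic} to $b=a-c$, with $\xi$ the normalized error of the estimate. H\"older's inequality gives
\[
\Delta(\zeta,c)^{s/2}\le\sup_\mu F(c,\mu),\qquad \zeta\in\Y_r^* .
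\]
The function $F$ is convex and continuous in $c\in\Lambda$. It is concave in $\mu$ because $s\le2$, and weak$^*$ continuous in $\mu$ by dominated convergence. The probability measures form a compact convex set. Under these conditions Sion's minimax theorem [20] gives $\inf_c\max_\mu F=\max_\mu\inf_cF$. By Lemma~\ref{l1} the right side is $\kappa^s$.

\emph{Lower bound.} It remains to prove the last assertion, and we may assume $\kappa>0$. Take a maximizing $\mu$ and put
\[
\varphi(u)=\kappa^{1-s}\|\rho_u\|_\mu^{s-2}\,\overline{\rho_u}\in L^2(\mu),
\]
with $\varphi(u)=0$ if $\rho_u=0$. Then
\[
\big\|\,\|\varphi(u)\|_\mu\big\|_r\le1,\qquad
\int_0^T\!\!\int a_u\varphi(u)\,d\mu\,du=\kappa,\qquad
\int z^j\varphi(u)\,d\mu=0\ \text{ if }u+jT\in S .
\]
Choose $N$ large, and replace $\varphi(u)$ by zero where its norm is very large. We may then assume that $\varphi$ is bounded, that the first and third properties still hold, and that
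\[
|I(\varphi)|>\kappa-\epsilon,\qquad\text{where }\ I(\varphi)=\int_0^T\!\!\int a_u^{[N]}\varphi(u)\,d\mu\,du .
\]

Next we make $\varphi$ continuous. Let
\[
M_u=\Big\{f\in L^2(\mu):\ \int z^jf\,d\mu=0\ \text{ whenever }|j|<N,\ u+jT\in\overline S\Big\}.
\]
The assumption on $S$ gives $\varphi(u)\in M_u$ almost everywhere. Since $\overline S$ is closed and only finitely many $j$ occur, $M_u\supset M_{u_0}$ for all $u$ near any given $u_0$.

Let $\delta>0$. By Lusin's theorem there is a compact set $K\subset(0,T)$ of measure greater than $T-\delta$ on which $\varphi$ is continuous and $\varphi(u)\in M_u$. Cover $K$ by finitely many open intervals $J_i\subset(0,T)$, centered at points $u_i\in K$, such that $M_u\supset M_{u_i}$ on $J_i$ and $\|\varphi(u)-\varphi(u_i)\|_\mu<\delta$ on $J_i\cap K$. Take continuous $f_i\ge0$, compactly supported in $J_i$, with $\sum f_i\le1$ everywhere and $\sum f_i=1$ on $K$. Put $\tilde\varphi=\sum_if_i\varphi(u_i)$.

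Then $\tilde\varphi(u)\in M_u$ for all $u$, and $\sup\|\tilde\varphi\|_\mu\le\sup\|\varphi\|_\mu$. Also $\tilde\varphi\to\varphi$ in measure as $\delta\to0$. Take $\delta$ small and, if $r<\infty$, multiply $\tilde\varphi$ by a suitable constant close to $1$. We obtain $\|\,\|\tilde\varphi(u)\|_\mu\|_r\le1$ and $|I(\tilde\varphi)|>\kappa-\epsilon$.

Identify $L^2(\mu)\otimes\ell^2(\Z)$ with a Gaussian space, by sending an orthonormal basis to independent standard circular complex Gaussian variables. Let $v_j=N^{-1/2}\mathbf 1_{\{j+1,\dots,j+N\}}$, and define
\[
\zeta(u+jT)=z^j\tilde\varphi(u)\otimes v_j,\qquad \xi=1\otimes v_0 .
\]
This process is PC. It is mean square continuous, since $\tilde\varphi$ is continuous and vanishes near $0$ and $T$. So $\zeta\in\Y_r$. Moreover
\[
\langle\zeta(u+jT),\xi\rangle=(1-|j|/N)_+\int z^j\tilde\varphi(u)\,d\mu ,
\]
which is zero when $u+jT\in S$. Hence the centered unit vector $\xi$ is independent of the observations, and $\|A\zeta-\eta\|\ge|\langle A\zeta,\xi\rangle|=|I(\tilde\varphi)|>\kappa-\epsilon$.
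\end{proof}

Applying the theorem to $a-c$ with $S=\emptyset$ gives the greatest error of any fixed estimate:
\begin{equation}\label{risk}
\sup_{\zeta\in\Y_r}\Delta(\zeta,c)=\sup_{\zeta\in\Y_r^*}\Delta(\zeta,c)=\max_\mu F(c,\mu)^{2/s}.
\end{equation}
We call $c\in\Lambda$ \emph{minimax} if this quantity equals $\kappa^2$. We call $\zeta\in\Y_r^*$ \emph{least favorable} if $\inf_{c\in\Lambda}\Delta(\zeta,c)=\kappa^2$.

\section{Minimax extrapolation and least favorable processes}

From now on $S=(-\infty,0)$, and $a$ is a nonzero element of $W_s$ that vanishes on $S$. Identify $x\in\ell^2=\ell^2(\Z_+)$ with the function $\sum x_kz^k$ in the Hardy space $H^2$, and put $\check x(z)=x(1/z)$. Let $P_+$ be the projection of $L^2(m)$ onto $H^2$, and let $H^2_-=L^2(m)\ominus H^2$. We use the following classical facts [21].
\begin{itemize}
\item (Beurling) The polynomial multiples of an outer function in $H^2$ are dense in $H^2$.
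\item (Smirnov) If the quotient of an $H^2$ function by an outer function lies in $L^2(m)$, then it lies in $H^2$.
\item (Szeg\H o, Kolmogorov) Let $\mu=fm+\mu_{\rm sing}$. If $\log f\notin L^1(m)$, then the $z^j$, $j<0$, span $L^2(\mu)$. Otherwise $f=|\check x|^2$ with $x\in H^2$ outer, and their closed span is $\check x^{-1}H^2_-\oplus L^2(\mu_{\rm sing})$.
\end{itemize}

Introduce the Hankel matrices $\Gamma_u=\{a(u+(j+k)T)\}_{j,k\ge0}$ and the functional
\[
\Phi(x)=\Phi_s(x)=\Big(\int_0^T\|\Gamma_ux\|^s\,du\Big)^{1/s}.
\]
We have $\Phi(x)\le\|a\|_W\|x\|$, and
\begin{equation}\label{hankel}
\Gamma_ux=P_+(a_u\check x),\qquad \Gamma_u(px)=P_+(\check p\,\Gamma_ux)\quad(p\in H^\infty).
\end{equation}
Let $D=\{u:a_u\not\equiv0\}$ be the set of phases on which $A\zeta$ depends. For an outer $x$ write
\[
y_u=\Gamma_ux=(y_{u,j})_{j\ge0},\qquad w(u)=\|y_u\| .
\]
By \eqref{hankel} and Beurling's theorem, $w>0$ almost everywhere on $D$. For $f\ge0$ vanishing outside $D$, H\"older's inequality gives
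\begin{equation}\label{holder}
\|f\|_s^2\le\Phi(x)^{2-s}\int_Dw^{s-2}f^2\,du .
\end{equation}
An outer $x$ with $\|x\|=1$ and $\Phi(x)=\kappa$ will be called \emph{extremal}.

\begin{thm}\label{t2}
Let $2\le r\le\infty$.

\textup{(i)} We have $\kappa=\max_{\|x\|=1}\Phi(x)$, and extremal functions exist. An outer $x$ of norm one is extremal if and only if
\begin{equation}\label{cert}
\int_Dw(u)^{s-2}|y_u(z)|^2\,du=\mathrm{const}\cdot|\check x(z)|^2\quad\text{a.e. on }\T .
\end{equation}
The constant is then $\kappa^s$.

\textup{(ii)} Let $x$ be extremal. Put $g(u+jT)=\kappa^{1-s}w(u)^{s-2}\,\overline{y_{u,j}}$ for $u\in D$, $j\ge0$, and $g=0$ elsewhere. For any centered orthonormal sequence $(\varepsilon_n)$, the one-sided moving average
\begin{equation}\label{ma}
\zeta_x(t)=\sum_{n\le t/T}g(t-nT)\,\varepsilon_n
\end{equation}
is least favorable in $\Y_r^*$. Conversely, every least favorable process has this form at almost all phases in $D$, for some extremal $x$ and some $(\varepsilon_n)$.

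\textup{(iii)} Suppose that $D$ has full measure. Then $\Y_r$ contains a least favorable process if and only if, for some extremal $x$, the map $t\mapsto(g(t-nT))_{n\in\Z}\in\ell^2(\Z)$ agrees almost everywhere with a continuous map.
\end{thm}

\begin{proof}
\emph{Upper bound.} Let $\mu=fm+\mu_{\rm sing}$ be a probability measure. By the Szeg\H o--Kolmogorov theorem, either all $\rho_u^\mu$ vanish, or $f=|\check x|^2$ with $x$ outer, $\|x\|\le1$, and
\begin{equation}\label{rho}
\rho_u^\mu=y_u/\check x\quad m\text{-a.e.},\qquad \|\rho_u^\mu\|_\mu=w(u).
\end{equation}
So $\kappa\le\sup_{\|x\|=1}\Phi(x)$.

\emph{Lower bound.} Let $\|x\|=1$ and $\mu=|\check x|^2m$. If $p$ is a combination of negative powers of $z$, then $\|a_u-p\|_\mu\ge\|P_+(a_u\check x)\|$. Hence $\Phi(x)\le\kappa$, and in particular $\kappa>0$. Together with \eqref{rho}, this shows that the maximizing measures in \eqref{kappa} are exactly the measures $|\check x|^2m$ with $x$ extremal.

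\emph{The criterion.} Let $x$ be extremal. By H\"older's inequality the linear functional of $x'$ on the left of \eqref{euler} has norm at most $\kappa^s$. It equals $\kappa^s$ at $x'=x$. Therefore
\begin{equation}\label{euler}
\int_Dw^{s-2}\langle\Gamma_ux',y_u\rangle\,du=\kappa^s\langle x',x\rangle,\qquad x'\in\ell^2 .
\end{equation}
Take $x'=z^nx$, $n\ge0$. By \eqref{hankel},
\[
\int\bar z^{\,n}\Big(\int_Dw^{s-2}|y_u|^2du\Big)dm=\kappa^s\int\bar z^{\,n}|\check x|^2dm .
\]
Both densities are real and integrable, so \eqref{cert} holds with the constant $\kappa^s$.

Conversely, let \eqref{cert} hold. Integration over $\T$ shows that the constant is $\Phi(x)^s$. For a polynomial $p$, relations \eqref{hankel}, \eqref{holder} and \eqref{cert} give
\[
\Phi(px)^2\le\Phi(x)^{2-s}\int_Dw^{s-2}\|\check p\,y_u\|^2du=\Phi(x)^2\|px\|^2 .
\]
The functions $px$ are dense, so $\Phi(x)=\kappa$.

\emph{Least favorable processes.} The process \eqref{ma} is PC, with $\sigma=(w/\kappa)^{s-1}$ on $D$ and $\sigma=0$ elsewhere. So $\zeta_x\in\Y_r^*$. The unit vector $\xi=\sum_{n\ge0}\bar x_n\varepsilon_n$ is orthogonal to $\zeta_x(t)$ for $t<0$, and
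\[
\langle A\zeta_x,\xi\rangle=\int a(t)\sum_{n\ge0}g(t-nT)x_n\,dt=\int_D\sum_{j\ge0}g(u+jT)y_{u,j}\,du=\kappa .
\]
The rearrangement is justified by $\sum_n|g(u+(j-n)T)x_n|\le\sigma(u)$. Thus $\zeta_x$ is least favorable.

Now let $\zeta$ be least favorable. Let $\kappa\xi$ be the component of $A\zeta$ orthogonal to all $\int c\zeta\,dt$, $c\in\Lambda$. Then $\|\xi\|=1$. Let $\mu$ be the spectral measure of $\xi$. Apply \eqref{basic} to $a-c^n$, with $c^n$ from Lemma~\ref{l1}, and pass to the limit:
\[
\kappa=\int_0^T\langle\zeta(u),\overline{\rho_u}(U)\xi\rangle\,du\le\int_0^T\sigma(u)\|\rho_u\|_\mu\,du\le\kappa .
\]
So $\mu$ is maximizing, and $\mu=|\check x|^2m$ with $x$ extremal. Equality in the H\"older and Cauchy--Schwarz inequalities yields
\[
\zeta(u)=\kappa^{1-s}w(u)^{s-2}\,\overline{\rho_u}(U)\xi\quad\text{for almost all }u\in D .
\]
The vectors $\varepsilon_n=(z^n/\overline{\check x})(U)\xi$ are orthonormal, and $U\varepsilon_n=\varepsilon_{n+1}$. By \eqref{rho} the last formula reads $\zeta(u)=\sum_{j\ge0}g(u+jT)\varepsilon_{-j}$. Applying powers of $U$ gives \eqref{ma}.

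If this $\zeta$ is continuous, then so is $t\mapsto(\langle\zeta(t),\varepsilon_n\rangle)_n$. This proves necessity in (iii). Conversely, a continuous version of the map in (iii) defines a continuous process equal to $\zeta_x$ at almost all times. It is PC by continuity, and it has the same errors $\Delta$ as $\zeta_x$.
\end{proof}

Write $\kappa_s=\max_{\|x\|=1}\Phi_s(x)$. The number $\nu$ of [8] is the norm of the matrix $\{a(\cdot+(j+k)T)\}_{j,k\ge0}$, acting from $\ell^2$ to $\ell^2(L^2(0,T))$. That is, $\nu=\kappa_2$.

\begin{cor}\label{cor}
For every $a\in L^1(0,\infty)$, the value of the extrapolation game on the class $\Y$ of \textup{[8]} is
\[
\frac PT\,\max_{\|x\|=1}\Big(\int_0^T\|\Gamma_ux\|\,du\Big)^2 .
\]
If $a\in W_2$, this is at most $P\nu^2$. Equality holds if and only if $\|\Gamma_ux\|$ is almost everywhere constant for some unit maximizer $x$ of $\Phi_2$. For $a(t)=e^{-t}$, $t\ge0$, the value is $P\nu^2\tanh(T/2)/(T/2)$, and the game has no saddle point.
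\end{cor}

\begin{proof}
The formula follows by scaling. The comparison and its equality case follow from the Cauchy--Schwarz inequality $\Phi_1(x)\le\sqrt T\,\Phi_2(x)$, since both maxima are attained.

In the example put $q=e^{-T}$. The matrices $\Gamma_u=e^{-u}\{q^{j+k}\}$ have rank one. Up to a unimodular factor, the only extremal function is given by $x_k=\sqrt{1-q^2}\,q^k$. Hence $\kappa_1=1/(1+q)$ and $\kappa_2^2=1/(2(1-q^2))$, which gives the stated value. For $s=1$ we have $g=\sqrt{1-q^2}$ on $[0,T)$ and $g=0$ on $(-\infty,0)$. By Theorem~\ref{t2}(iii), no process in $\Y_\infty$ is least favorable. But the process in a saddle point must be least favorable. By the last assertion of Theorem~\ref{t1}, this remains true if $\Lambda$ is enlarged by any estimates based on the past.
\end{proof}

\section{Existence and form of the minimax estimate}

Let $x$ be extremal. Since $x$ is outer, $x_0\ne0$. Continue $a$ into the past, one period at a time, by
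\begin{equation}\label{rec}
b(t)=a(t)\quad(t\ge0),\qquad b(t)=-\frac1{x_0}\sum_{k\ge1}x_k\,b(t+kT)\quad(t<0),
\end{equation}
and put $\hat c=a-b$.

\begin{thm}\label{t3}
Let $2\le r\le\infty$.

\textup{(i)} The function $\hat c$ does not depend on the extremal $x$. The functions $\hat c^{[N]}$ belong to $\Lambda$, and
\[
\sup_{\zeta\in\Y_r^*}\Delta(\zeta,\hat c^{[N]})^{1/2}\le\kappa+\|a-a^{[N]}\|_W .
\]

\textup{(ii)} A minimax estimate exists in $\Lambda$ if and only if $\hat c\in W_s$. In that case $\hat c$ is the only one, and $(\zeta_x,\hat c)$ is a saddle point on $\Y_r^*\times\Lambda$.

\textup{(iii)} We have $\hat c\in W_s$ if $r=2$. The same is true for every $r$ if, for some $\delta>0$,
\begin{equation}\label{decay}
\sum_{j\ge0}e^{\delta\sqrt j}\,\|a(\cdot+jT)\|_s<\infty .
\end{equation}
\end{thm}

\begin{proof}
(i) Let $\rho_u=y_u/\check x$. By \eqref{cert},
\begin{equation}\label{flat}
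\int_Dw^{s-2}|\rho_u(z)|^2du=\kappa^s\quad\text{a.e. on }\T .
\end{equation}
So $\rho_u\in L^2(m)$ for almost all $u$, and \eqref{holder} gives $\|\,\|\rho_u\|_m\|_s\le\kappa$. Smirnov's theorem, applied after the substitution $z\mapsto1/z$, shows that
\[
a_u-\rho_u=(a_u\check x-y_u)/\check x\in H^2_- .
\]
Also $\rho_u\check x\in H^2$. These two facts say that the Fourier coefficients of $\rho_u$ obey \eqref{rec}. Hence they are the numbers $b(u+jT)$, and $\hat c^{[N]}\in\Lambda$.

The function $b_u^{[N]}$ is the convolution of $\rho_u$ with the Fej\'er kernel. Jensen's inequality and \eqref{flat} give $\int_Dw^{s-2}|b_u^{[N]}(z)|^2du\le\kappa^s$ at \emph{every} $z\in\T$. By \eqref{holder}, $\|\,\|b_u^{[N]}\|_\mu\|_s\le\kappa$ for every probability measure $\mu$. The error bound now follows from \eqref{risk} and $a-\hat c^{[N]}=b^{[N]}+(a-a^{[N]})$.

Let $x'$ be another extremal function. Then \eqref{flat} and \eqref{holder} give $\|\,\|\rho_u\check x'\|_m\|_s\le\kappa$. Since $a_u-\rho_u\in H^2_-$, we have $P_+(\rho_u\check x')=\Gamma_ux'$. The equality $\Phi(x')=\kappa$ then forces $\rho_u\check x'=\Gamma_ux'$. So $x'$ gives the same $\rho_u$, and hence the same $\hat c$.

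(ii) If $\hat c\in W_s$, then $\hat c^{[N]}\to\hat c$ in $W_s$, so $\hat c$ is minimax. The saddle point inequalities follow from $\Delta(\zeta,\hat c)\le\kappa^2\le\Delta(\zeta_x,c)$. Conversely, let $c\in\Lambda$ be minimax, and let $\mu=|\check x|^2m$. By \eqref{risk}, $F(c,\mu)\le\kappa^s=\int_0^T\|\rho_u\|_\mu^sdu$. Uniqueness of the orthogonal projection gives $a_u-c_u=\rho_u$ for almost all $u$. So $c=\hat c$.

(iii) \emph{The case \eqref{decay}.} Take $x'=z^k$ in \eqref{euler}. Then
\[
\kappa|x_k|\le\Phi(z^k)\le\sum_{j\ge k}\|a(\cdot+jT)\|_s\le Ce^{-\delta\sqrt k}.
\]
We have $k^ne^{-\delta\sqrt k/2}\le(2/\delta)^{2n}(2n)!$. So $X(\lambda)=\check x(e^{i\lambda})$ is smooth, and $|X^{(n)}|\le CR^n(n!)^2$ for some $R$. At a zero $\lambda_0$ of infinite order, Taylor's formula would give $|X(\lambda)|\le C(Rn|\lambda-\lambda_0|)^n$ for all $n$. Choosing $n$ near $1/(eR|\lambda-\lambda_0|)$, we would get
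\[
|X(\lambda)|\le C'\exp\big(-1/(eR|\lambda-\lambda_0|)\big).
\]
This contradicts the integrability of $\log|X|$. So all zeros have finite order, and there are finitely many on $\T$. Write $\check x=ph$, where $p(z)=\prod_{i=1}^d(1-\bar\omega_iz)$, $|\omega_i|=1$, and $h\in C^\infty(\T)$ has no zeros.

The quotient $y_u/p=\rho_uh$ lies in $L^2(m)$, hence in $H^2$. If $f\in H^2$, $|\omega|=1$ and $(1-\bar\omega z)f=y\in\ell^1$, then $f_j\to0$ implies $|f_j|\le\sum_{i>j}|y_i|$. Apply this $d$ times, using Minkowski's inequality and $\sum_{j<i}(1+j)^{n-1}\le(1+i)^n$ for $n\ge1$. We obtain
\[
\sum_j\|(y_u/p)_j\|_s\le\sum_j(1+j)^d\|y_{u,j}\|_s\le\|x\|_{\ell^1}\sum_j(1+j)^d\|a(\cdot+jT)\|_s<\infty .
\]
The Fourier series of $1/h$ converges absolutely. Therefore $b\in W_s$.

\emph{The case $r=2$.} Let $K=\int_0^T\Gamma_u^*\Gamma_u\,du$. By \eqref{euler}, $Kx=\kappa^2x$. On each of $\ell^1,\ell^2,\ell^\infty$ the norm of $\Gamma_u$ is at most $\sum_j|a(u+jT)|$. So on these spaces $K$ is the norm limit of the finite matrices $K_N$ built from $a^{[N]}$. For large $N$, a bounded solution of $Kx'=\kappa^2x'$ satisfies $x'=(\kappa^2-K+K_N)^{-1}K_Nx'$, with the inverse given by a Neumann series. So all bounded solutions lie in $\ell^1$, and by compactness they form a finite-dimensional space.

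Suppose that $x(\omega)=0$ with $|\omega|=1$. Both sides of \eqref{cert} are now continuous, so $y_u(\bar\omega)=0$ for almost all $u$. Let $V$ be the forward shift, and consider the bounded sequence
\[
x'=x/(1-\bar\omega z)=\sum_{n\ge0}\bar\omega^nV^nx .
\]
We have $\Gamma_uV=V^*\Gamma_u$, and likewise for $\Gamma_u^*$. Using $y_u(\bar\omega)=0$ and then $x(\omega)=0$, we get
\[
\Gamma_ux'=\sum_{n\ge0}\bar\omega^nV^{*n}y_u=-\sum_{n\ge1}\omega^nV^ny_u,\qquad
Kx'=-\kappa^2\sum_{n\ge1}\omega^nV^{*n}x=\kappa^2x' .
\]
All sums converge absolutely in each coordinate. Thus $x'\in\ell^1$. It is outer, and it is extremal after normalization. Repeated division produces linearly independent eigenvectors, so it must stop. Hence some extremal $x\in\ell^1$ has no zeros on $\T$. By Wiener's lemma, $1/\check x$ has an absolutely convergent Fourier series. Since $\sum_j\|y_{u,j}\|_2\le\|x\|_{\ell^1}\|a\|_W$, we conclude that $b\in W_2$.
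\end{proof}

Condition \eqref{decay} covers every $a\in W_s$ with bounded support. For $a(t)=e^{-t}$, recursion \eqref{rec} gives $\hat c(t)=e^{-t}/(e^{2T}-1)$ on $[-T,0)$ and $\hat c=0$ elsewhere.

Under the averaged constraint no extra decay is needed. Under each of the other constraints the exponent $1/2$ in \eqref{decay} is the true threshold.

\begin{thm}\label{t4}
Let $2<r\le\infty$ and $0<\gamma<1/2$. There is a real function $a$ on $[0,\infty)$ with $|a(t)|\le Ce^{-t^\gamma}$ for which $\hat c\notin L^1(\R)$. Consequently $\Lambda$ contains no minimax estimate, although conditions \eqref{old} hold.
\end{thm}

\begin{proof}
We first construct a solution of \eqref{cert} with discontinuous $y_u/\check x$, and then recover $a$ from it.

\emph{A solution of \eqref{cert}.} Choose $\alpha\in(0,1)$ with $\gamma'=\alpha/(1+\alpha)>\gamma$. On the plane cut along $(-\infty,-1]$ and $[1,\infty)$ define
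\[
L(z)=\log\frac{1+z}{1-z},\qquad
\psi=\frac{\cosh\alpha L}{\cos(\alpha\pi/2)},\qquad
\chi=\tfrac14\big(1-e^{-\pi/2-iL}\big)\big(1-e^{-\pi/2+iL}\big).
\]
Put $v=\operatorname{Re}L$ and $\phi=\cosh\alpha v$. In the unit disc $|\operatorname{Im}L|<\pi/2$, so $\operatorname{Re}\psi\ge\phi$ and $|\chi|\le1$ there. At $z=e^{i\lambda}\ne\pm1$ we have $L=v\pm i\pi/2$, and
\begin{equation}\label{circle}
\cosh v=\frac1{|\sin\lambda|},\qquad \operatorname{Re}\psi=\operatorname{Re}\check\psi=\phi,\qquad
\tfrac14|\sin\tfrac v2|\le|\chi|\le|\sin\tfrac v2| .
\end{equation}
Since $\alpha<1$, we have $\psi\in H^1$. So $e^{-\psi}$ is a bounded outer function.

Define $p_k=p_{-k}>0$ by $e^{2\cosh y}=\sum_{k\in\Z}p_ke^{ky}$. For real $y$ and $\beta$,
\begin{equation}\label{pk}
p_ke^{ky+\beta|k|}\le e^{2\cosh(|y|+\beta)} .
\end{equation}
Let $\chi_0=1$ and $\chi_k=\chi$ for $k\ne0$, and put
\[
q_k=\sqrt{p_k}\,\chi_k\,e^{k\alpha L/2-2\psi}.
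\]
By \eqref{pk} with $\beta=\log2$, we have $|q_k|^2\le2^{-|k|}$ in the disc. On $\T$,
\[
\sum_k|q_k|^2=Be^{-2\phi},\qquad B=\theta+|\chi|^2(1-\theta),\qquad \theta=p_0e^{-2\phi}\in(0,1).
\]
Here $|\chi|^2\le B\le1$. Also $\int|\chi|^{-1/2}dm<\infty$, by \eqref{circle} and $|d\lambda|=|dv|/\cosh v$. Let $h$ be the outer function with $|\check h|^2=B$ and $h(0)>0$. Then $|h|\le1$ and $1/h\in H^{1/2}$. Therefore $|1/h(z)|\le C(1-|z|)^{-2}$, and the Taylor coefficients $\tilde h_n$ of $1/h$ are $O((1+n)^2)$. The function $x=he^{-\psi}$ is outer, and $|\check x|^2=\sum_k|q_k|^2$.

Divide $[0,T)$ into intervals $I_k$, $k\in\Z$, with lengths $|I_k|$ proportional to $(1+k^2)^{-1}$. Put
\[
t_k=\big(\|q_k\|^{2-s}/|I_k|\big)^{1/s}.
\]
Since $s<2$, we have $t_k\le Ce^{-\tau|k|}$ for some $\tau>0$. This is the only use of $r>2$. We shall find $a$ such that
\begin{equation}\label{goal}
\Gamma_ux=t_kq_k\qquad(u\in I_k).
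\end{equation}
Then $\int_0^Tw^{s-2}|y_u|^2du=\sum_k|q_k|^2=|\check x|^2$. By homogeneity and Theorem~\ref{t2}(i), $x/\|x\|$ will be extremal.

\emph{A Fourier estimate.} Let $G_k=t_kq_ke^{\check\psi}$ on $\T$. We claim that
\begin{equation}\label{gev}
|\widehat{G_k}(j)|\le Ce^{-c|j|^{\gamma'}},
\end{equation}
where, here and below, the positive constants $C,c$ do not depend on $k$.

Fix a real $\lambda_0\notin\pi\Z$, and let $v_0,\phi_0$ be the values of $v,\phi$ at $e^{i\lambda_0}$. Consider complex $\lambda$ with $|\lambda-\lambda_0|\le\eta|\sin\lambda_0|$, where $0<\eta\le1/4$. On this disc $e^{\pm i\lambda}$ are not real, and $|\sin\lambda|\ge|\sin\lambda_0|/2$. Both functions $L(e^{\pm i\lambda})$ are analytic there, with derivative $-1/\sin\lambda$. So they differ from their values at $\lambda_0$ by at most $2\eta$. It follows that $|\chi(e^{i\lambda})|\le2$, and that $\psi(e^{\pm i\lambda})$ differ from their values at $\lambda_0$ by at most $C_1\eta\phi_0$, with $C_1$ depending only on $\alpha$. Hence
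\[
|G_k(e^{i\lambda})|\le C\sqrt{p_k}\,\exp\big(k\alpha v_0/2+(\eta-\tau)|k|-\phi_0+3C_1\eta\phi_0\big).
\]
Apply \eqref{pk} with $\beta=-\tau$, together with $2\cosh(|y|-\tau)\le2e^{-\tau}\cosh y+e^\tau$. This gives
\[
|G_k(e^{i\lambda})|\le C\exp\big((\eta-\tau/2)|k|-(1-e^{-\tau}-3C_1\eta)\phi_0\big).
\]
Fix $\eta\le\min(1/4,\tau/2)$ with $3C_1\eta<1-e^{-\tau}$. By \eqref{circle}, $\phi_0\ge\frac12|\sin\lambda_0|^{-\alpha}$. Cauchy's estimates now give
\[
\Big|\frac{d^n}{d\lambda^n}G_k(e^{i\lambda})\Big|_{\lambda=\lambda_0}\le C\,n!\,(\eta|\sin\lambda_0|)^{-n}\exp\big(-c|\sin\lambda_0|^{-\alpha}\big).
\]
All derivatives tend to zero at $\pi\Z$, so $G_k\in C^\infty(\T)$. Maximizing over $\lambda_0$ bounds the $n$th derivative by $C^{n+1}n^{n/\gamma'}$. Integration by parts gives $|\widehat{G_k}(j)|\le C(Cn^{1/\gamma'}/|j|)^n$. Taking $n=\lfloor(|j|/(eC))^{\gamma'}\rfloor$ proves \eqref{gev}.

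\emph{The function $a$.} For $u\in I_k$ and $j\ge0$ put
\[
a(u+jT)=\sum_{n\ge0}\tilde h_n\,\widehat{G_k}(j+n).
\]
By \eqref{gev} and the polynomial growth of $\tilde h_n$, we have $|a(t)|\le Ce^{-t^\gamma}$. The functions $h$ and $G_k$ take conjugate values at conjugate points, so $a$ is real. Since $\sum_{i+n=l}h_i\tilde h_n=\delta_{l0}$, an absolutely convergent rearrangement gives $\Gamma_uh=P_+G_k$. By \eqref{hankel},
\[
\Gamma_ux=P_+\big(e^{-\check\psi}P_+G_k\big)=P_+\big(e^{-\check\psi}G_k\big)=t_kq_k ,
\]
which is \eqref{goal}.

\emph{The discontinuity.} For $u\in I_0$ we have $|\rho_u|^2=t_0^2|q_0|^2/|\check x|^2=t_0^2\,\theta/B$. This function is continuous on $\T\setminus\{\pm1\}$. At the points where $v=2\pi n$ it equals $t_0^2$, because $\chi=0$ there. At the points where $v=(2n+1)\pi$ it is at most $16t_0^2\theta$, which tends to zero as $n\to\infty$. Both sequences of points converge to $z=1$. So $\rho_u$ does not agree almost everywhere with a continuous function on $\T$. Hence $\sum_j|b(u+jT)|=\infty$ for all $u\in I_0$, and $\hat c\notin L^1(\R)$. Since $W_s\subset L^1(\R)$, Theorem~\ref{t3}(ii) completes the proof.
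\end{proof}

\section{Conclusions}

For $2\le r\le\infty$, $a\in W_s$, and an observation set that differs from its closure by a null set, the minimax error is given by the scalar problem \eqref{kappa}. For extrapolation with pointwise bounded variance it equals $(P/T)\kappa_1^2$ for every integrable $a$. This can be smaller than $P\nu^2$ by an arbitrarily large factor. At the phases on which the functional depends, the least favorable processes are moving averages of a single scalar white noise, and they may all fail to be mean square continuous. Recursion \eqref{rec} yields the only possible minimax kernel in $\Lambda$. It is integrable when $|a(t)|\le Ce^{-\delta\sqrt t}$, and for $r>2$ no smaller power of $t$ in the exponent guarantees this.

\end{document}
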